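\documentclass[a4paper, 12pt]{article}
\usepackage[margin = 2.5cm]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[title]{appendix}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\calP}{\mathcal{P}}

\title{A Trichotomy for Multiclass Load Balancing\\ Across Server Pools}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent We consider $n$ parallel server pools that host tasks of finitely many classes. Tasks arrive as Poisson processes and stay in the pool where they are placed, and each pool incurs a cost that depends on its mix of tasks. We determine how close a dispatcher can come, in the long run, to repacking all tasks optimally at all times. For every superlinear cost of polynomial growth, and every load outside a locally finite union of hyperplanes, the smallest achievable gap is bounded, of order $\log n$, or of order $\sqrt{n}$. A finite directed graph decides which. Task durations may have any positive density with a bounded hazard rate and a finite moment of order above one. The lower bounds hold for all nonanticipating policies, and one self-learning policy attains the optimal order without knowing the arrival rates or the duration distributions. The first two upper bounds survive small fluctuations of the demand, whereas in the third case such fluctuations can make the gap linear. When the goal is to balance tasks with integer weights and the load of each class exceeds a constant, we classify all loads through an arithmetic condition on the weights.
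\end{abstract}

\section{Introduction}
\label{sec: introduction}

Consider $n$ server pools that host sessions such as video calls. A session is assigned to a pool when it starts and remains there. Its duration is determined by the user, but its quality depends on what else the pool is running. When all sessions are alike, this problem has a simple solution. Goldsztajn, Borst, van Leeuwaarden, Mukherjee and Whiting \cite{self} showed that a token-based threshold rule matches Join the Shortest Queue (JSQ) on the fluid and diffusion scales, and that the threshold can be learned online.

The rule works because of two mechanisms. If the load per pool lies between the integers $\ell$ and $\ell + 1$, then a pool that drops below $\ell$ tasks is refilled almost at once. Meanwhile, the fluctuations of the total number of tasks are absorbed by pools that switch between $\ell$ and $\ell + 1$ tasks. Such a switch needs at most one departure, and in a large system some pool provides it almost immediately.

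In practice sessions differ, for instance in their bandwidth. The population then fluctuates in several directions, and passing from one good mix of tasks to another may require several departures from the same pool. This raises the question of how well a multiclass system can be balanced without moving tasks, and whether the best performance can still be learned. We answer it by comparing the dispatcher with an ideal controller that repacks all tasks at every instant. The long-run difference in total cost is called the \emph{gap}.

The answer depends on the classes in a delicate way. Suppose that tasks have integer weights, that the cost of a pool is the square of its total weight, and that the mean weight per pool is not an integer. If the load of each class is not too small, then the optimal gap is bounded for unit weights. It has order $\log n$ for the weights $\{1, 2\}$ and order $\sqrt{n}$ for the weights $\{2, 3\}$. It has order $\sqrt{n}$ for $\{1, 3, 4\}$, but order $\log n$ for $\{1, 3, 4, 5\}$.

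\subsection{Main contributions}

We allow any superlinear cost of polynomial growth, with no convexity or monotonicity, and any duration distributions satisfying condition (A1) of Section \ref{sec: model}. Our contributions are the following.

\begin{itemize}
\item For every load outside a locally finite union of hyperplanes, we prove that the optimal gap is $O(1)$, $\Theta(\log n)$ or $\Theta(\sqrt{n})$. The order is read off from the strongly connected components of a graph on the optimal mixes of tasks (Theorem \ref{the: trichotomy}). The lower bounds persist if tasks can be migrated at a fixed price.

\item We construct one token-based policy that attains the optimal order in the three cases, and has gap $O(\sqrt{n})$ at the exceptional loads. It only knows $n$ and the cost function, and needs one message per task. In the logarithmic case it builds up a safety stock of the right order without any tuning parameter for that stock.

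\item We show that the same graph governs the response to time-varying demand. In the first two cases the policy keeps its guarantee when the arrival rates vary arbitrarily within a small band. In the third case, an arbitrarily small periodic variation forces a linear gap for every policy (Theorem \ref{the: modulated}).

\item For strictly convex functions of the total weight, we determine the optimal order at all loads whose coordinates exceed a constant, including the exceptional ones (Theorem \ref{the: weights}).
\end{itemize}

For general costs we do not determine the optimal order at the exceptional loads. Also, the number of classes is fixed, and our constants depend on the cost, the load and the duration distributions.

\subsection{Related work}

A survey of load balancing in large systems is given in \cite{survey}. For infinite-server pools with one class and exponential durations, JSQ is optimal \cite{menich, sparaggis}, and its fluid and diffusion limits were derived in \cite{powerofd}. The threshold rule of \cite{self} was extended to time-varying arrivals and Coxian durations in \cite{learning}, and to heterogeneous pools with concave utilities in \cite{utility}. All these papers have a single class of tasks. Our policy takes from \cite{self} the use of tokens, and the idea of revising the target state only when it has become clearly wrong.

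Several classes appear in the literature on infinite-server systems with packing constraints, where the goal is to minimize the number of occupied servers. Policies with a sublinear gap, which need no knowledge of the rates, were obtained by Stolyar and Zhong \cite{safety, grand}, building on \cite{stolyar}. The best bound that we know of in that setting is the square-root gap of Hong, Xie and Wang \cite{hong}. Their policy is computed from the rates, and they also treat tasks whose size changes over time. Assigning target configurations to servers and reserving the vacant slots is an idea used in \cite{psychas}. These models have hard capacity constraints, while ours has finite costs, so neither contains the other. We are not aware of earlier results that identify when a multiclass system of this kind admits a gap below the square-root scale.

Without departures, the classification of Courcoubetis and Weber \cite{courcoubetis} shows that the optimal waste in stochastic bin packing is bounded, of square-root order or linear; see also \cite{csirik}. Similarly, a general position condition yields bounded regret in dynamic matching \cite{kerimov}. With departures, general position is not sufficient: all three of our cases occur at loads that satisfy it. Logarithmic safety stocks are a classical device in queueing control \cite{bell}, and logarithmic regret with a matching lower bound was obtained for overloaded loss networks in \cite{xie}. There the decision is which tasks to admit, whereas here all tasks are admitted and the decision is where to place them.

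\subsection{Outline of the paper}

Section \ref{sec: model} introduces the model and states the classification. Section \ref{sec: lower} contains the lower bounds. In Section \ref{sec: learning} we define the self-learning policy and prove the upper bounds. Weighted tasks are treated in Section \ref{sec: weights}. Two auxiliary lemmas are proved in Appendix \ref{app: proofs}.

\section{Model and optimality gap}
\label{sec: model}

There are $n$ identical pools with infinitely many servers each, and $K$ classes of tasks. Tasks of class $k$ arrive as a Poisson process of rate $n\lambda_k > 0$. Their durations have density $g_k$, tail distribution $\bar{G}_k$ and mean $1 / \mu_k$. All arrival processes and durations are independent. The \emph{load} is the vector $\rho$ with entries $\rho_k = \lambda_k / \mu_k$.

The \emph{configuration} $X_i(t) \in \N^K$ of pool $i$ lists its number of tasks of each class, and $N(t) = \sum_i X_i(t)$ is the \emph{population}. A pool with configuration $x$ incurs cost at rate $\varphi(x) \in \R$. We write $|x|$ for the $\ell_1$-norm and $e_k$ for the unit vectors. The following conditions are assumed throughout.

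\begin{enumerate}
\item[(A1)] Each $g_k$ is positive almost everywhere on $(0, \infty)$, the hazard rates $h_k = g_k / \bar{G}_k$ are bounded by a constant $\bar{h}$, and the durations have a finite moment of order $1 + \beta$ for some $\beta > 0$.

\item[(A2)] We have $\varphi(x) / |x| \to \infty$ as $|x| \to \infty$, and $\varphi$ is bounded above by a polynomial.
\end{enumerate}

Condition (A1) covers the phase-type and lognormal distributions, and the Lomax distributions with a finite mean. We also consider time-varying demand. The demand is \emph{$\varepsilon$-modulated} if class $k$ arrives at a deterministic measurable rate $n\lambda_k(t) \geq 0$ such that $|\lambda_k(t) - \lambda_k| \leq \varepsilon$ for all $k$ and $t$. Rates are constant unless stated otherwise.

Arrivals have been taking place since time $-\infty$, and the tasks present at time zero are placed arbitrarily, without regard to their residual durations. A \emph{policy} assigns each later task to a pool upon arrival. It may use the parameters, the entire past and independent randomness, but not future arrivals or residual durations. The cost of an optimal repacking and the instantaneous gap are
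\[
\varphi_n^*(N) = \min\Big\{\sum_{i = 1}^n \varphi(x_i) : \sum_{i = 1}^n x_i = N\Big\}
\quad \text{and} \quad
\Delta(t) = \sum_{i = 1}^n \varphi(X_i(t)) - \varphi_n^*(N(t)) \geq 0.
\]
For a nonnegative process $V$ we define
\[
\langle V \rangle = \limsup_{T \to \infty} \frac{1}{T}\int_0^T E[V(t)]dt,
\]
and we identify events with their indicators in this notation. The \emph{gap} of a policy is $\Gamma_n = \langle \Delta \rangle$, and $\Gamma_n^*$ is the infimum over all policies. The letters $C$ and $c$ denote positive constants that may change from line to line. They do not depend on $n$, on time or on the policy, and $n$ is always assumed to be large enough.

The population does not depend on the policy, and we will use the following standard facts about it; see \cite{eick}. The ages of the tasks of class $k$ present at time $t$ form a Poisson process of intensity $n\lambda_k(t - u)\bar{G}_k(u)du$, so $N_k(t)$ is Poisson distributed. Departures of class $k$ form a Poisson process of rate $n\int_0^\infty \lambda_k(t - u)g_k(u)du$. The population found by a task that arrives at time $t$, or left behind by one that departs at time $t$, has the law of $N(t)$.

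\subsection{Optimal configurations}

For $z \in [0, \infty)^K$, let $\hat{\varphi}(z)$ be the infimum of $\sum_x \pi(x)\varphi(x)$ over the finitely supported probability distributions $\pi$ on $\N^K$ with mean $z$. For a price vector $p \in \R^K$, let
\[
\varphi_p(x) = \varphi(x) - p \cdot x - \min_{y \in \N^K}\left[\varphi(y) - p \cdot y\right]
\quad \text{and} \quad
S(p) = \{x \in \N^K : \varphi_p(x) = 0\}.
\]
By (A2), the set $S(p)$ is finite and nonempty, and for each $p$ we have
\begin{equation}
\label{eq: reduced cost}
\varphi_p(x) \geq c(1 + |x|) \quad \text{for all} \quad x \notin S(p).
\end{equation}
If $\conv S(p)$ has a nonempty interior, then we call this interior a \emph{cell} and $S(p)$ its set of \emph{optimal configurations}. A load that belongs to no cell is \emph{critical}. In the model of \cite{self}, the cells are the intervals $(\ell, \ell + 1)$ and the critical loads are the integers.

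We fix an enumeration of $\N^K$. The next lemma is proved in Appendix \ref{app: proofs}.

\begin{lemma}
\label{lem: geometry}
Let $B \subset (0, \infty)^K$ be compact.
\begin{enumerate}
\item[(a)] The function $\hat{\varphi}$ is convex, and it is affine with slope $p$ on $\conv S(p)$. Distinct cells are disjoint, finitely many of them meet $B$, and the critical loads in $B$ lie in finitely many hyperplanes.

\item[(b)] For $z \in B$ the infimum $\hat{\varphi}(z)$ is attained, and all the minimizers are supported on a finite set that depends only on $B$. The lexicographically smallest minimizer $\pi^z$ is a Lipschitz function of $z \in B$.

\item[(c)] We have $\varphi_n^*(N) \geq n\hat{\varphi}(N / n)$ for all $N$, and $\varphi_n^*(N) \leq n\hat{\varphi}(N / n) + C$ if $N / n \in B$.
\end{enumerate}
\end{lemma}

If $\rho$ lies in a cell, then the lemma and the Poisson tail bound show that the optimal long-run cost is $n\hat{\varphi}(\rho) + \Gamma_n^* + O(1)$. Thus the gap is also the correction to the fluid optimum.

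\subsection{The three cases}

A pool can pass quickly from one optimal configuration to another if this requires at most one departure. The following definition records these transitions.

\begin{definition}
\label{def: graph}
Let $S$ be the set of optimal configurations of a cell. Draw an arc $x \to y$ between distinct $x, y \in S$ if $y \geq x - e_k$ for some $k$. A \emph{component} is a strongly connected component of this graph.
\begin{enumerate}
\item[(a)] The cell is \emph{flexible} if the vectors $y - x$, with $x$ and $y$ in a common component, span $\R^K$. Otherwise it is \emph{rigid}.

\item[(b)] Class $k$ is \emph{absorbable} if some component contains $x$ and $y$ with $y \geq x + e_k$.
\end{enumerate}
\end{definition}

Flexibility means that the population can be followed in every direction by quick transitions that can be undone. A class is absorbable if an unexpected task can be accommodated by such a transition without waiting for any departure. For $S = \{\ell, \ell + 1\}$ the cell is flexible and the only class is absorbable.

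\begin{theorem}
\label{the: trichotomy}
Assume (A1) and (A2), and suppose that $\rho$ lies in a cell.
\begin{enumerate}
\item[(a)] If the cell is flexible and all classes are absorbable, then $\Gamma_n^* = O(1)$.

\item[(b)] If the cell is flexible and some class is not absorbable, then $\Gamma_n^* = \Theta(\log n)$.

\item[(c)] If the cell is rigid, then $\Gamma_n^* = \Theta(\sqrt{n})$.
\end{enumerate}
The policy of Section \ref{sub: policy}, which depends only on $n$ and $\varphi$, attains the three upper bounds. Its gap is $O(\sqrt{n})$ if $\rho$ is critical.
\end{theorem}

\begin{theorem}
\label{the: modulated}
Under the assumptions of Theorem \ref{the: trichotomy}, with $\rho$ in a cell, there exists $\varepsilon_0 > 0$ with the following properties.
\begin{enumerate}
\item[(a)] If the cell is flexible, then the same policy has gap $O(\log n)$ under every $\varepsilon_0$-modulated demand, and gap $O(1)$ if in addition all classes are absorbable.

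\item[(b)] If the cell is rigid, then for each $\varepsilon \in (0, \varepsilon_0]$ there is a periodic $\varepsilon$-modulated demand under which $\Gamma_n^* = \Omega(n)$.
\end{enumerate}
\end{theorem}

Both theorems follow from Propositions \ref{prop: rigid}--\ref{prop: rounding}.

\section{Lower bounds}
\label{sec: lower}

In this section $\rho$ lies in a cell with optimal configurations $S = S(p)$, and the policy is arbitrary. The demand is $\varepsilon$-modulated, with $\varepsilon$ so small that $E[N(t)] / n$ remains in a fixed compact subset of the cell. We measure the pools that are not optimally filled by
\[
D(t) = \sum_{i = 1}^n \left(1 + |X_i(t)|\right)\ind{X_i(t) \notin S}.
\]
If $N / n$ is in a slightly larger compact subset of the cell, then Lemma \ref{lem: geometry} gives $\sum_i \varphi_p(X_i) \leq \Delta + C$. The opposite event has exponentially small probability, and $D \leq n + |N|$ always holds. It follows from \eqref{eq: reduced cost} that
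\begin{equation}
\label{eq: defects}
\langle D \rangle \leq C(\Gamma_n + 1).
\end{equation}

\subsection{Changes of component}

Let $L_i(t)$ be the last configuration in $S$ visited by pool $i$ during $[0, t]$, or a fixed element of $S$ if there is none. Let $J(T)$ count the times in $[0, T]$ at which some $L_i$ changes component. Let $R(T)$ count the departures in $[0, T]$ from pools whose configuration, just before the departure, is not in $S$. Because the hazard rates are bounded,
\begin{equation}
\label{eq: departures}
E[R(T)] \leq \bar{h}\int_0^T E[D(t)]dt.
\end{equation}
The next lemma shows that changes of component have to be paid for with such departures.

\begin{lemma}
\label{lem: components}
We have $J(T) \leq C\left[n + R(T)\right]$ for all $T \geq 0$.
\end{lemma}

\begin{proof}
Order the components topologically. This yields a rank $r : S \to \{1, \dots, |S|\}$ that is constant on components and increases by at least one along every arc between distinct components.

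Consider two consecutive visits of a pool to $S$, at $x$ and $y$. If no departure counted by $R$ occurs at the pool in between, then only the first jump can be a departure. Hence $y \geq x - e_k$ for some $k$, so $y = x$ or $x \to y$ is an arc. Therefore, the number $J_1$ of changes of component that do not follow an arc is at most $n + R(T)$, where $n$ accounts for the first visits to $S$. Each of them lowers $\sum_i r(L_i)$ by at most $|S|$, and each of the other changes raises this sum by at least one. The sum stays in $[0, n|S|]$, and thus $J(T) - J_1 \leq |S|(n + J_1)$.
\end{proof}

\subsection{Rigid cells}

\begin{proposition}
\label{prop: rigid}
Suppose that the cell is rigid. Then $\Gamma_n \geq c\sqrt{n}$ for constant rates. Moreover, there is a class $k$ such that $\Gamma_n \geq c\varepsilon n - C$ if $\lambda_k(t) = \lambda_k + \varepsilon\sin(\pi t)$, the other rates are constant and $\varepsilon > 0$ is small enough.
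\end{proposition}

\begin{proof}
By rigidity, there is $\theta \neq 0$ such that $\theta \cdot x$ is constant on each component. The sum $\sum_i \theta \cdot L_i$ differs from $\theta \cdot N$ by at most $CD$, and it only changes at the jumps of $J$, by a bounded amount. Letting $V(t) = \theta \cdot [N(t + 1) - N(t)]$, we obtain
\[
|V(t)| \leq C\left[D(t) + D(t + 1) + J(t + 1) - J(t)\right].
\]
We integrate over $[0, T]$ and note that $\int_0^T [J(t + 1) - J(t)]dt \leq J(T + 1)$. Lemma \ref{lem: components}, \eqref{eq: defects} and \eqref{eq: departures} then give
\[
\langle |V| \rangle \leq C(\Gamma_n + 1).
\]

Choose $k$ with $\theta_k \neq 0$. For constant rates, $N_k(t + 1) - N_k(t)$ is the difference of two independent Poisson variables with mean $n\lambda_k\int_0^1 \bar{G}_k(u)du$. The other classes contribute independent centered terms, so $E|V(t)| \geq c\sqrt{n}$.

For the periodic rate, we have
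\[
E[V(t)] = -2\theta_k\varepsilon n\operatorname{Im}\left(\psi\e^{\mathrm{i}\pi t}\right),
\quad \text{where} \quad
\psi = \frac{1}{\mathrm{i}\pi}\left[1 - \int_0^\infty g_k(u)\e^{-\mathrm{i}\pi u}du\right].
\]
Since $g_k$ is a density, $\psi \neq 0$. Hence $\langle |V| \rangle \geq c\varepsilon n$.
\end{proof}

\subsection{Classes that are not absorbable}

If a class is not absorbable, then a run of arrivals of that class must be met with room that was reserved in advance. Runs of logarithmic length are too frequent to be ignored.

\begin{proposition}
\label{prop: logarithmic}
If the rates are constant and some class $k$ is not absorbable, then $\Gamma_n \geq c\log n$.
\end{proposition}

\begin{proof}
Let $\bar{x} = \max\{x_k : x \in S\}$. Call an arrival of class $k$ \emph{costly} if the pool that receives it is in $S$ or has at least $\bar{x}$ tasks of class $k$. Let $A(T)$ count the costly arrivals in $[0, T]$.

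An arrival of the first kind starts a passage from some $x \in S$ to the next visit to $S$. By time $T$, this passage is unfinished, or contains a departure counted by $R$, or has ended at some $y \geq x + e_k$. In the last case $x$ and $y$ are in different components, because $k$ is not absorbable. So there are at most $n + R(T) + J(T)$ arrivals of the first kind. Arrivals of the second kind increase $\sum_i (X_{ik} - \bar{x})^+$, which only decreases at departures counted by $R$. So there are at most $R(T) + N_k(T)$ of them. By Lemma \ref{lem: components} and \eqref{eq: departures},
\begin{equation}
\label{eq: costly}
\limsup_{T \to \infty} \frac{E[A(T)]}{T} \leq C\langle D \rangle.
\end{equation}

Fix an integer $1 \leq j \leq n$. Suppose that $(t, t + j / n]$ contains exactly $j$ arrivals of class $k$, and no other arrival or departure. If none of the arrivals is costly, then they all go to pools that were outside $S$ at time $t$, and each such pool receives at most $\bar{x}$. Thus some arrival is costly if $\bar{x}D(t) < j$. Given the history up to $t$, and provided that $|N(t)| \leq 2n|\rho|$, the probability of such a run is at least
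\[
\e^{-|\lambda|j}\frac{(\lambda_k j)^j}{j!}\e^{-\bar{h}(|N(t)| + j)j / n} \geq \e^{-C_0j}
\]
for a constant $C_0 \geq 1$. Take $j = \lfloor \log n / (2C_0) \rfloor$. By Markov's inequality,
\[
E\left[A(t + j / n) - A(t)\right] \geq \frac{1}{\sqrt{n}}\left[\frac{1}{2} - \frac{\bar{x}E[D(t)]}{j}\right].
\]
Averaging over $t$ and using \eqref{eq: costly}, we get $\langle D \rangle(Cj / \sqrt{n} + \bar{x} / j) \geq 1 / 2$. Hence $\langle D \rangle \geq c\log n$, and the claim follows from \eqref{eq: defects}.
\end{proof}

\begin{remark}
Both propositions remain valid if tasks can be migrated at a fixed positive price that is added to the gap. Regard a migration as a departure from one pool followed by an arrival at another, and count all migrations in $R$ and in $A$. Then Lemma \ref{lem: components} and the argument about runs are unchanged. The right-hand sides of \eqref{eq: departures} and \eqref{eq: costly} increase by a multiple of the expected number and rate of migrations, respectively, and this is covered by the price.
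\end{remark}

\section{Learning the optimal configurations}
\label{sec: learning}

The policy has two modes. By default it rounds the fluid solution for the current population. When the population is well inside a flexible cell, it starts an \emph{epoch}, in which it follows the population along the arcs of Definition \ref{def: graph}. Pools report their departures, so the dispatcher knows all the configurations.

\subsection{The policy}
\label{sub: policy}

\paragraph{Outside epochs.} For $z \in (0, \infty)^K$, let $Q_z : (0, 1] \to \N^K$ be the quantile function of $\pi^z$ with respect to the enumeration of $\N^K$. Rounding up each coordinate, define
\[
Y_i(z) = \left\lceil n\int_{(i - 1) / n}^{i / n} Q_z(s)ds \right\rceil, \quad \text{so that} \quad \sum_{i = 1}^n Y_i(z) \geq nz.
\]
A task of class $k$ that brings the population to $N$ is sent to any pool $i$ with $X_{ik} < Y_{ik}(N / n)$. Such a pool exists by the above inequality. If some coordinate of $N$ is zero, then any pool may be chosen.

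\paragraph{Plans and scripts.} Fix a flexible cell with optimal configurations $S$. During an epoch in this cell, each pool has a \emph{plan} $x \in S$, which provides $x_k$ \emph{seats} for class $k$. Each task is either seated in its pool or unseated, and the dispatcher holds a token for each vacant seat. A \emph{move} along an arc $x \to y$ changes the plan of one pool from $x$ to $y$. The move is \emph{available} if the seated tasks of some pool with plan $x$ fit in $y$. A \emph{script} is a finite sequence of moves, not necessarily at the same pool.

By flexibility, there is an integer $m \geq 1$ such that each $me_k$ is a finite sum of differences $y - x$ with $x$ and $y$ in a common component. Concatenating paths from each $x$ to the corresponding $y$ gives a script $P_k^+$. Concatenating paths from each $y$ to the corresponding $x$ gives a script $P_k^-$. The script $P_k^+$ adds $m$ seats of class $k$ and has no net effect on the number of seats of other classes. The two scripts have opposite effects on the number of pools with each plan.

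For each absorbable class $k$, fix $x^k$ and $y^k \geq x^k + e_k$ in a common component, and let the script $P_k^0$ be a path from $y^k$ to $x^k$. Let $b$ bound the lengths of all these scripts.

Finally, the \emph{margin} of a point $z$ in the cell is
\[
\gamma(z) = \max\Big\{\min_{x \in S}\pi(x) : \pi\ \text{is a probability distribution on $S$ with mean $z$}\Big\}.
\]
The margin is positive and concave on the cell, and hence continuous. Let $\delta \in (0, 1)$ be a constant that depends only on $S$ and the scripts; it is specified in Lemma \ref{lem: bookkeeping}.

\paragraph{Epochs.} An \emph{event} is an arrival or a departure. At each event the following steps are carried out in order. The third step is also carried out at time zero.

\begin{enumerate}
\item \emph{Dispatching.} If a task of class $k$ arrives during an epoch, then it takes a vacant seat of class $k$ if there is one. If there is none and $k$ is absorbable, then the plan of some pool is changed from $x^k$ to $y^k$, the task is seated there, and a counter $F_k$ is increased by one; we call this an \emph{advance}. In the remaining case the task is sent to a pool with the fewest unseated tasks of class $k$, and stays unseated for the rest of the epoch.

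\item \emph{End of an epoch.} An epoch with anchor $\hat{N}$ and margin $\gamma$ ends if $|N - \hat{N}| > \delta\gamma n$.

\item \emph{Start of an epoch.} Suppose that no epoch is in force, that $z = N / n$ lies in a flexible cell and that $n\gamma(z) \geq \max\{n^{3 / 4}, 1 / \delta\}$. Then an epoch starts in that cell, with anchor $\hat{N} = N$ and margin $\gamma = \gamma(z)$. Plans are assigned so that the number of pools with plan $x$ is within one of $n\pi(x)$, where $\pi$ attains $\gamma(z)$. Tasks are seated in their own pools as far as possible, and the others stay unseated. The counters $u_k$ and $F_k$ are set to zero and all agents are idle.

\item \emph{Agents.} During an epoch each class has a \emph{tracker}, which watches the backlog
\[
Z_k = N_k - \hat{N}_k - mu_k.
\]
When idle, it starts $P_k^+$ if $Z_k > 0$ and $P_k^-$ if $Z_k \leq -m$. On completing the script, it increases or decreases $u_k$ by one, respectively. Each absorbable class also has a \emph{repayer}. When idle, it starts $P_k^0$ if $F_k > 0$, and on completing it decreases $F_k$ by one. The agents execute the next moves of their scripts until none of these is available. The agent that goes first is chosen uniformly at random.
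\end{enumerate}

The last step involves finitely many moves. Apart from those already in progress, each script completed by a tracker brings $Z_k$ closer to $(-m, 0]$ without crossing that interval, and each script completed by a repayer reduces $F_k$. For $S = \{\ell, \ell + 1\}$, an advance corresponds to the use of a yellow token in \cite{self}.

The backlog includes the unseated tasks. Every task that misses a seat therefore leaves a spare seat in the system for as long as it stays. This is how the policy learns its safety stock.

Let $M(x)$ be the number of pools with plan $x$. Let $H_k$ and $U_k$ be the numbers of vacant seats and unseated tasks of class $k$. We set $F_k = 0$ if $k$ is not absorbable. The following lemma is proved in Appendix \ref{app: proofs}.

\begin{lemma}
\label{lem: bookkeeping}
If $\delta$ is small enough, then the following statements hold, with constants that depend only on $S$ and the scripts.
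\begin{enumerate}
\item[(a)] For each $z$ in the cell, the closed ball with center $z$ and radius $2\delta\gamma(z)$ lies in the cell.

\item[(b)] During an epoch, $|H| \leq C(1 + |Z| + |F| + |U|)$. If $H_k = 0$, then $U_k + F_k \leq Z_k + C$.

\item[(c)] During an epoch, $|Z| + |F| \leq Cn$ and $M(x) \geq \gamma n / 2$ for all $x \in S$. In particular, advances are always possible.
\end{enumerate}
\end{lemma}

We will use two observations. First, (A2) implies that $\sup_t E[\Delta(t)^2] \leq Cn^q$ for some fixed $q$. Call a family of events $\mathcal{B}(t)$ \emph{negligible} if $\langle \mathcal{B} \rangle = O(n^{-q})$. By the Cauchy--Schwarz inequality, such a family contributes $O(1)$ to the gap.

Second, suppose that tasks are marked upon arrival, based on the information available then. Since durations are independent of the marks, the mean number of marked tasks present is at most $\max_k 1 / \mu_k$ times their mean arrival rate, in the sense of $\langle \cdot \rangle$. We refer to this as Little's law.

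\subsection{Flexible cells}

\begin{proposition}
\label{prop: tracking}
Suppose that $\rho$ lies in a flexible cell. There exists $\varepsilon_0 > 0$ such that the policy satisfies $\Gamma_n \leq C\log n$ under every $\varepsilon_0$-modulated demand. If all classes are absorbable, then $\Gamma_n \leq C$.
\end{proposition}

\begin{proof}
\emph{Step 1: epochs are long.} Choose $\eta > 0$ such that $4\eta \leq \delta\gamma(\rho)$ and $\gamma(z) \geq \gamma(\rho) / 2$ whenever $|z - \rho| \leq 2\eta$. Let $B$ be the closed ball with center $\rho$ and radius $\eta$, and let $\gamma_0 = \eta / \delta$. Take $\varepsilon_0 \leq 1$ so small that $|E[N(t)] / n - \rho| \leq \eta / 2$.

If $N / n \in B$, then an epoch is in force, since the condition for starting one holds. By Lemma \ref{lem: bookkeeping}(a), this epoch is in the cell of $\rho$. Its margin is at least $\gamma_0$. Indeed, otherwise $\hat{N} / n$ would be within $2\eta$ of $\rho$, and the margin would be at least $\gamma(\rho) / 2 \geq \gamma_0$.

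Call an event \emph{remote} if $N / n \notin B$ right after it. Remote events occur at a mean rate of at most $C\e^{-cn}$. An epoch with $\hat{N} / n \in B$ has $\delta\gamma \geq 2\eta$, so it can only end at a remote event. Hence, apart from the first and the last, every epoch in $[0, T]$ starts or ends at a remote event. For $\tau \geq 1$, let $\mathcal{E}_\tau(t)$ be the event that $N(t) / n \notin B$ or an epoch starts in $[t - \tau, t]$. We conclude that
\begin{equation}
\label{eq: long epochs}
\langle \mathcal{E}_\tau \rangle \leq C\tau\e^{-cn}.
\end{equation}
Outside $\mathcal{E}_\tau(t)$, a single epoch in the cell of $\rho$, with margin at least $\gamma_0$, covers $[t - \tau, t]$.

\emph{Step 2: agents move at a rate of order $n$.} Call a task \emph{slow} if the hazard rate at its current age is less than $a$. The number of slow tasks is Poisson distributed, with mean at most
\[
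n\sum_{k = 1}^K (\lambda_k + 1)\int_0^\infty \bar{G}_k(u)\ind{h_k(u) < a}du.
\]
By (A1), we can fix $a > 0$ so that this is at most $\gamma_0 n / 8$. Call the state \emph{regular} if an epoch in the cell of $\rho$ with margin at least $\gamma_0$ is in force, and at most $\gamma_0 n / 4$ tasks are slow.

Between events, a busy agent is waiting for some move $x \to y$ with $y \geq x - e_j$. Because the move is not available, $x_j \geq 1$ and all the seats of class $j$ are taken in every pool with plan $x$. The departure of any task in those seats makes the move available, and the agent goes first with probability at least $1 / (2K)$. By Lemma \ref{lem: bookkeeping}(c) there are at least $\gamma_0 n / 2$ such tasks in a regular state. So these useful departures have intensity at least $\nu n$, where $\nu = a\gamma_0 / (8K)$.

While the agent is busy and the state is regular, we thin the useful departures to intensity exactly $\nu n$. At all other times we use the points of an independent Poisson process of rate $\nu n$. The resulting point process $\Pi$ has constant intensity $\nu n$, and is therefore a Poisson process by Watanabe's theorem \cite{bremaud}. We call it the \emph{clock} of the agent. If the clock rings when the agent is busy and the state is regular, then the agent makes a move, unless the epoch ends.

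Let $\mathcal{G}(t)$ be the event that $\mathcal{E}_{2n}(t)$ fails and no clock rings in $[t - 2n, t]$ while more than $\gamma_0 n / 4$ tasks are slow. The expected number of such rings is at most $Cn^2\e^{-cn}$. Together with \eqref{eq: long epochs}, this gives $\langle \mathcal{G}^c \rangle \leq C\e^{-cn}$.

\emph{Step 3: backlogs and advances.} Let $\kappa = \nu / b$, and reduce $\varepsilon_0$ so that $\varepsilon_0 \leq \kappa / 16$. Define
\[
\Xi(t) = \max_{\calP}\sup_{0 \leq s \leq t}\left[\big|\calP(s, t] - E\calP(s, t]\big| - \frac{\kappa n(t - s)}{16}\right],
\]
where $\calP$ ranges over the clocks and the arrival and departure processes of all classes. Each $\calP$ is a Poisson process with rate at most $Cn$. The maximal inequality for its exponential martingale, applied in reversed time, and a union bound give
\begin{equation}
\label{eq: tail}
P(\Xi(t) > r) \leq C\e^{-cr} \quad \text{for all} \quad r \geq 0.
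\end{equation}
No independence between the processes is needed here.

Fix $t$ and write $\Xi = \Xi(t)$. For $s' \leq s \leq t$, each $\calP(s', s]$ is within $2\Xi + \kappa n(t - s') / 8$ of its mean. The arrival and departure rates of a class differ by at most $2\varepsilon_0 n$. Hence every clock $\Pi$ satisfies
\begin{equation}
\label{eq: race}
|N_k(s) - N_k(s')| - \frac{\Pi(s', s]}{b} \leq 6\Xi + \frac{\kappa n}{2}\left[(t - s) - (s - s')\right].
\end{equation}

Assume that $\mathcal{G}(t)$ holds, let $s \in [t - n, t]$ and suppose that $Z_k(s) > 0$. Let $s' \geq t - 2n$ be minimal such that $Z_k > 0$ on $[s', s]$. The tracker is busy throughout this interval. It does not start $P_k^-$ in $(s', s]$, because then $Z_k$ would be nonpositive at the end of that event. It completes at least $\Pi(s', s] / b - 1$ scripts, and all except possibly the first are $P_k^+$. Therefore,
\[
Z_k(s) \leq Z_k(s') + |N_k(s) - N_k(s')| - \frac{\Pi(s', s]}{b} + 3m.
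\]
If $s' > t - 2n$, then $Z_k(s') \leq m + 1$. Otherwise $Z_k(s') \leq Cn \leq \kappa n(s - s') / 2$, by Lemma \ref{lem: bookkeeping}(c) and $s - s' \geq n$. The case $Z_k(s) \leq -m$ is symmetric. Using \eqref{eq: race}, we obtain
\begin{equation}
\label{eq: backlog}
|Z_k(s)| \leq C + 6\Xi + \frac{\kappa n(t - s)}{2} \quad \text{for all} \quad s \in [t - n, t].
\end{equation}

Next suppose that $F_k(t) > 0$. Let $s$ be the time of the last advance of class $k$ in $(t - n, t]$, or $s = t - n$ if there is none. The repayer is busy throughout $[s, t]$, so its clock satisfies
\[
F_k(t) \leq F_k(s) - \frac{\Pi(s, t]}{b} + 1 \leq F_k(s) + \Xi + 1 - \frac{15\kappa n(t - s)}{16}.
\]
If there is an advance at $s$, then $F_k(s) \leq Z_k(s^-) + C$ by Lemma \ref{lem: bookkeeping}(b), and we apply \eqref{eq: backlog}. Otherwise $F_k(s) \leq Cn$ and $t - s = n$. In both cases $F_k(t) \leq C + 7\Xi$. We have proved that
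\begin{equation}
\label{eq: Z and F}
|Z(t)| + |F(t)| \leq C\left[1 + \Xi(t)\right] \quad \text{on} \quad \mathcal{G}(t).
\end{equation}

\emph{Step 4: unseated tasks.} Call a task \emph{bad} if it arrives during an epoch and finds $|Z| > C_1\log n$. Poisson arrivals see the unconditional law of the state. So by \eqref{eq: tail} and \eqref{eq: Z and F}, we can choose $C_1$ such that bad tasks arrive at a mean rate $O(n^{-q})$. By Little's law, the presence of a bad task is negligible.

Let $\tau = n^{(q + 1) / \beta}$. The mean number of tasks older than $\tau$ is at most $Cn\tau^{-\beta}$, so their presence is also negligible. The same holds for $\mathcal{E}_\tau$, by \eqref{eq: long epochs}, and for $\mathcal{G}^c$.

Suppose that none of these four negligible events occurs at time $t$. Then every task present arrived during the current epoch, so $U_k(t) = 0$ if $k$ is absorbable. For the other classes, each unseated task present found $H_k = 0$ when it arrived. By Lemma \ref{lem: bookkeeping}(b), it found $U_k \leq C_1\log n + C < n$. Applying this to the most recent of these tasks, we get $U_k(t) \leq C\log n$. Moreover, each of them went to a pool without unseated tasks of its class, so all the configurations are bounded by a constant.

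At most $|H| + |U|$ pools have a configuration different from their plan, and $\varphi_p$ vanishes on the plans. Since $\varphi_p \geq 0$, we have $\Delta \leq \sum_i \varphi_p(X_i)$. Lemma \ref{lem: bookkeeping}(b) and \eqref{eq: Z and F} now give
\[
\Delta(t) \leq C\left(|H(t)| + |U(t)|\right) \leq C\left[1 + \Xi(t) + |U(t)|\right].
\]
Since $E[\Xi(t)] \leq C$ by \eqref{eq: tail}, both claims follow.
\end{proof}

\subsection{Rigid cells and critical loads}

\begin{proposition}
\label{prop: rounding}
Suppose that the rates are constant and $\rho$ does not lie in a flexible cell. Then the policy satisfies $\Gamma_n \leq C\sqrt{n}$.
\end{proposition}

\begin{proof}
Let $B \subset (0, \infty)^K$ be a closed ball around $\rho$. We first claim that no epoch is in force if $|N - n\rho| \leq n^{2 / 3} + 1$. Otherwise, by Lemma \ref{lem: bookkeeping}(a), the cell of the epoch contains the ball with center $N / n$ and radius $\delta n^{-1 / 4}$. This cell is one of the finitely many that meet $B$, so $\delta$ is bounded away from zero. The cell then contains $\rho$, which is a contradiction.

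Call a task \emph{typical} if it arrives after time zero and $|N - n\rho| \leq n^{2 / 3}$ right after its arrival. Typical tasks are dispatched by the rounding rule. After time zero, the other tasks arrive at a rate of at most $Cn\e^{-cn^{1 / 3}}$, so their presence is negligible.

Write $Y_i^0 = Y_i(\rho)$. By Lemma \ref{lem: geometry}(b), the entries of $Y_i(z)$ are bounded by a constant $\bar{y}$ for $z \in B$. The function $Q_\rho$ has finitely many jumps, and thus
\begin{equation}
\label{eq: nominal}
\sum_{i = 1}^n \varphi(Y_i^0) \leq n\hat{\varphi}(\rho) + C \quad \text{and} \quad \Big|\sum_{i = 1}^n Y_i^0 - n\rho\Big| \leq C.
\end{equation}
The cumulative sums of $\pi^z$ are within $C|z - \rho|$ of those of $\pi^\rho$. Let $I(r)$ be the set of pools $i$ such that $i / n$ is within $C(1 + r) / n$ of one of the latter sums. These sets increase with $r$ and have size $O(1 + r)$. For a suitable $C$, we have $Y_i(z) = Y_i^0$ whenever $z \in B$, $n|z - \rho| \leq r$ and $i \notin I(r)$.

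Call a typical task of class $k$ \emph{extra} if it joins a pool $i$ with $X_{ik} \geq Y_{ik}^0$. We bound the number of extra arrivals in $(t, t + 1]$. Let
\[
r(s) = \sup_{t \leq u \leq s}|N(u) - n\rho| \quad \text{and} \quad \sigma_i = \inf\{s \geq t : i \in I(r(s))\}.
\]
An extra task cannot join pool $i$ before the stopping time $\sigma_i$, and it increases $\min\{X_{ik}, \bar{y}\}$. This quantity lies in $[0, \bar{y}]$ and decreases with intensity at most $\bar{h}\bar{y}$. So the expected number of extra arrivals is at most
\[
C\sum_{i = 1}^n P(\sigma_i \leq t + 1) \leq C\left(1 + E[r(t + 1)]\right) \leq C\sqrt{n}.
\]
The last step uses Doob's inequality for the arrival and departure processes, which are Poisson with equal rates. By Little's law, the number $V(t)$ of extra tasks present satisfies $\langle V \rangle \leq C\sqrt{n}$.

Suppose that all the tasks present are typical. Then all the entries of $X_i$ are at most $\bar{y}$, and at most $Y_{ik}^0$ tasks of class $k$ in pool $i$ are not extra. By \eqref{eq: nominal},
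\[
\sum_{i = 1}^n |X_i - Y_i^0| = 2\sum_{i, k}\left(X_{ik} - Y_{ik}^0\right)^+ + \sum_{i = 1}^n |Y_i^0| - |N| \leq 2V + |N - n\rho| + C.
\]
Moreover, $\varphi_n^*(N) \geq n\hat{\varphi}(\rho) - C|N - n\rho|$ by Lemma \ref{lem: geometry}(c) and the convexity of $\hat{\varphi}$. Using \eqref{eq: nominal} again, we get $\Delta \leq C(1 + V + |N - n\rho|)$, and the claim follows.
\end{proof}

\section{Weighted tasks}
\label{sec: weights}

We now return to the problem of keeping the pools evenly loaded. Tasks of class $k$ have a positive integer weight $w_k$, the weights have greatest common divisor one, and $W = \max_k w_k$. The cost is $\varphi(x) = f(w \cdot x)$, where $f : \N \to \R$ has strictly increasing increments and is such that (A2) holds.

\begin{theorem}
\label{the: weights}
Assume (A1) and constant rates. There exists $\rho_0$, depending only on $w$, such that the following statements hold whenever $\min_k \rho_k \geq \rho_0$.
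\begin{enumerate}
\item[(a)] If $w \cdot \rho \notin \N$ and $W = 1$, then $\Gamma_n^* = O(1)$.

\item[(b)] If $w \cdot \rho \notin \N$, $W \geq 2$, and the weights include $1$ and every integer in $[W / 2, W]$, then $\Gamma_n^* = \Theta(\log n)$.

\item[(c)] In all other cases $\Gamma_n^* = \Theta(\sqrt{n})$.
\end{enumerate}
The policy of Section \ref{sub: policy} attains these orders.
\end{theorem}

\begin{proof}
Let $d$ be the diameter of a fundamental parallelepiped of the lattice $\{x \in \Z^K : w \cdot x = 0\}$, and set $\rho_0 = d + W + 4$. For an integer $j$, every $z$ with $w \cdot z = j$ is a convex combination of integer points of that hyperplane within distance $d$ of $z$.

If $|z - \rho| \leq 1$ and $j \leq w \cdot z \leq j + 1$, then $z$ lies between two points of the form $z + se_1$, with $|s| \leq 1$, on the hyperplanes with values $j$ and $j + 1$. Hence $z$ is a convex combination of points of
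\[
S_j = \left\{x \in \N^K : w \cdot x \in \{j, j + 1\}\right\}
\]
whose coordinates are all at least $W + 2$. Note that $S_j = S(p)$ for $p = [f(j + 1) - f(j)]w$.

Let $\ell = \lfloor w \cdot \rho \rfloor$, and suppose first that $w \cdot \rho \notin \N$. Then $\rho$ lies in the cell of $S_\ell$, and it suffices to apply Theorem \ref{the: trichotomy}. Every arc has the form $x \to x - e_j + a$, with $a \in \N^K$ and $|w \cdot a - w_j| \leq 1$.

\emph{Rigid cases.} If no weight equals one, then $a \neq 0$, so $|x|$ does not decrease along arcs. Suppose instead that some integer $v \in [W / 2, W]$ is not a weight, and call a task heavy if its weight exceeds $v$. If $w_j < v$, then $w \cdot a \leq v$ and $a$ contains no heavy task. If $w_j > v$, then $w \cdot a \leq W + 1 < 2(v + 1)$ and $a$ contains at most one. So the number of heavy tasks does not increase along arcs. In both cases a nonzero linear function is constant on components, and the cell is rigid.

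\emph{Flexible cases.} Suppose that $w_1 = 1$ and all the integers in $[W / 2, W]$ are weights. Take $x \in S_\ell$ with $w \cdot x = \ell$ and all coordinates at least $W + 2$. There are arcs in both directions between $x$ and $x + e_k$ whenever $w_k = 1$. Conversely, an absorbable class must have weight one. So all classes are absorbable exactly when $W = 1$.

From a configuration of weight $\ell$, we can replace a task of weight $v$ by any tasks of total weight at most $v + 1$, and return to weight $\ell$ by adding tasks of class $1$ or removing one. This takes at most two arcs. Let $v_0 = \lceil W / 2 \rceil$ and fix a class $k$. Starting from $x$, raise the weight of one task from $v_0$ to $2v_0 - 1 \leq W$ in unit steps. Replace it by two tasks of its original class. Then turn one of them into a task of class $k$, in unit steps if $w_k > v_0$. At no stage are more than $W$ tasks of class $1$ used up, and the path ends at $x + e_k - w_ke_1$. From there a single arc leads back to $x$ if $k \neq 1$. The vectors $e_1$ and $e_k - w_ke_1$ span $\R^K$, so the cell is flexible.

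\emph{Integer loads.} Suppose now that $w \cdot \rho = \ell$. Then $\rho$ is critical, so only the lower bound remains to be proved. Fix any policy, and define
\[
V = w \cdot N - n\ell \quad \text{and} \quad O = \sum_{i = 1}^n (w \cdot X_i - \ell)^+ \geq V^+.
\]
Let $s_+ = f(\ell + 1) - f(\ell)$ and $s_- = f(\ell) - f(\ell - 1) < s_+$. By convexity,
\[
\sum_{i = 1}^n \varphi(X_i) \geq nf(\ell) + s_-V + (s_+ - s_-)O.
\]
If $N / n$ is close to $\rho$, then it lies in $\conv S_{\ell - 1}$ or $\conv S_\ell$, and $n\hat{\varphi}(N / n)$ equals the right-hand side with $V^+$ in place of $O$. As in \eqref{eq: defects}, Lemma \ref{lem: geometry}(c) yields $\langle O - V^+ \rangle \leq C(\Gamma_n + 1)$.

The process $O$ only decreases at departures from pools with weight above $\ell$. These pools hold a total weight of at most $(\ell + 1)O$, so the mean rate of decrease is at most $\bar{h}(\ell + 1)O$. For $0 < \tau \leq 1$ we have
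\[
V^+(t) - V^+(t + \tau) \leq O(t) - O(t + \tau) + (O - V^+)(t + \tau).
\]
We take positive parts and average over $t$. Since $V$ is stationary and $E[V^+] \leq C\sqrt{n}$,
\begin{equation}
\label{eq: integer load}
E\left[\left(V^+(0) - V^+(\tau)\right)^+\right] \leq C\tau\sqrt{n} + C(\Gamma_n + 1).
\end{equation}
The pair $(V(0), V(\tau)) / \sqrt{n}$ converges in law to an exchangeable centered Gaussian pair $(\zeta, \zeta')$, and its second moments are bounded. The variance of $\zeta - \zeta'$ is
\[
2\sum_{k = 1}^K w_k^2\lambda_k\int_0^\tau \bar{G}_k(u)du \geq c\tau.
\]
By exchangeability and symmetry, $E[(\zeta^+ - \zeta'^+)^+] = E|\zeta - \zeta'| / 4 \geq c\sqrt{\tau}$. Taking $\tau$ to be a small constant in \eqref{eq: integer load}, we conclude that $\Gamma_n \geq c\sqrt{n}$.
\end{proof}

For a single class, the theorem says that the optimal gap is bounded at noninteger loads and has order $\sqrt{n}$ at integer loads, for loads above $\rho_0$. This mirrors the two diffusion limits in \cite{powerofd, self}. With unequal weights a bounded gap is impossible in that range of loads.

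\begin{appendices}

\section{Proofs of various results}
\label{app: proofs}

\begin{proof}[Proof of Lemma \ref{lem: geometry}]
The function $\hat{\varphi}$ is the convex envelope of $\varphi$, and it is finite on $[0, \infty)^K$. For each $p$ it dominates the affine function $z \mapsto p \cdot z + \min_y[\varphi(y) - p \cdot y]$, with equality on $\conv S(p)$. On a cell, $p$ is therefore the gradient of $\hat{\varphi}$, so distinct cells are disjoint.

Let $p$ be a subgradient of $\hat{\varphi}$ at $z \in B$. Then $\varphi(x) - p \cdot x \geq \hat{\varphi}(z) - p \cdot z$ for all $x$. The right-hand side is also the infimum of the average of the left-hand side over distributions with mean $z$. Hence the infimum of the average of $\varphi_p$ over these distributions is zero. By \eqref{eq: reduced cost}, it follows that $z \in \conv S(p)$, and that the minimizers are the distributions on $S(p)$ with mean $z$.

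The subgradients at points of $B$ are bounded, and $\varphi(x) - p \cdot x \leq \varphi(0)$ on $S(p)$. By (A2), all the corresponding sets $S(p)$ lie in one finite set. So $B$ is covered by finitely many polytopes $\conv S(p)$, which include the closures of all the cells that meet $B$. A critical load in $B$ lies on the boundary of one of these polytopes. This proves (a) and the first claim of (b).

The distribution $\pi^z$ is obtained from finitely many linear programs over that finite set. The first computes $\hat{\varphi}(z)$. The others minimize the coordinates of $\pi$ in turn, with the earlier optimal values imposed as constraints. By duality, the value of a feasible and bounded linear program is a maximum of finitely many linear functions of its right-hand side. By induction, all the values are Lipschitz in $z$, which completes the proof of (b).

For the lower bound in (c), consider the empirical distribution of an optimal repacking. For the upper bound, let $\pi = \pi^{N / n}$ and give configuration $x$ to $\lfloor n\pi(x) \rfloor$ pools. A bounded number of pools and tasks remain, and no task remains if no pool does. Placing the remaining tasks in the remaining pools gives a total cost of $n\hat{\varphi}(N / n) + O(1)$.
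\end{proof}

\begin{proof}[Proof of Lemma \ref{lem: bookkeeping}]
The set $S$ affinely spans $\R^K$. So each $v \in \R^K$ is the first moment of a signed measure on $S$ with total mass zero and entries bounded by $C|v|$. Add this measure to a distribution that attains $\gamma(z)$. If $|v| \leq 2\delta\gamma(z)$ and $2C\delta < 1$, then we get a distribution with full support on $S$ and mean $z + v$. Hence $z + v$ lies in the cell, which proves (a).

The effects of $P_k^+$ and $P_k^-$ on $M$ cancel, and so do those of an advance of class $k$ and $P_k^0$. At most $2K$ scripts are unfinished at any time. It follows that $M$ is within $C(1 + |u| + |F|)$ of its value at the start of the epoch, and that the number of seats of class $k$ is
\[
\hat{N}_k + mu_k + \sum_j F_j\left(y_k^j - x_k^j\right) + O(1),
\]
where $j$ ranges over the absorbable classes. Exactly $N_k - U_k$ of these seats are taken, so
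\[
H_k = U_k - Z_k + \sum_j F_j\left(y_k^j - x_k^j\right) + O(1).
\]
This implies (b), because $y^j - x^j \geq e_j$.

Let $r = \delta\gamma n$ and note that $1 \leq r \leq n$. The agents only act when $|N_k - \hat{N}_k| \leq r$. The script $P_k^+$ is only started if $mu_k < r$, and $P_k^-$ only if $mu_k \geq m - r$. Hence $|mu_k| \leq r + m$ and $|Z_k| \leq 2r + m$. An advance only occurs when $H_k = 0$, so $F_k \leq 2r + C$ by (b). Consequently, $M(x) \geq \gamma n - Cr \geq \gamma n / 2$ if $\delta$ is small enough. These bounds hold by induction over the steps of the policy, which proves (c).
\end{proof}

\end{appendices}

\end{document}
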